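# Sharp Worst-Case Rates and Local Grid Refinement for 1D Inverse Problems With Generalized TV Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the spline discretization of 1D inverse problems with a quadratic data term and generalized total-variation (gTV) regularization. The regularization operator is a constant-coefficient differential operator of order $N_0$, and the measurements are supported in a bounded interval. Debarre, Fageot, Gupta, and Unser proved that the optimal cost on a uniform grid tends to the continuous-domain optimum as the step $h$ vanishes. For measurement operators bounded on $L_p$ (with $p<\infty$ if $N_0=1$), we determine the worst-case relative error up to constant factors, jointly in $h$ and the regularization parameter, provided that neither is too large. Its order in $h$ never exceeds two. We then bisect only the cells on which the dual certificate is infeasible. After $k$ steps, the cost is at most that of the best grid that $k$ single bisections can produce. For $L_p$-bounded operators, it converges geometrically from the first step, without any uniqueness or non-degeneracy assumption. For Fourier sampling, and for ideal sampling with $N_0\ge2$, a relative error $\epsilon$ is reached with $O(\log(1/\epsilon))$ unknowns. For $N_0\geq3$ and any $L_p$-bounded operator, a thresholded version needs $o(\epsilon^{-1/2})$ unknowns, with a bound that depends on the operator only through its norm.**

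***Index Terms*— Inverse problems, total variation, splines, convergence rates, adaptive refinement.**

## I. Introduction

Recovering a continuously defined signal from finitely many measurements involves two choices. A regularizer selects a signal among those that fit the data, and a discretization makes this selection computable. This paper quantifies what is lost in the second step when the regularizer is a gTV seminorm.

### A. Continuous-Domain Framework

Given a linear measurement operator $\boldsymbol\nu$, data $\mathbf y\in\mathbb R^M$, a differential operator L of order $N_0$ and $\lambda>0$, we consider

$$\mathcal J^0=\min_f\mathcal J(f),\qquad \mathcal J(f)=\|\boldsymbol\nu(f)-\mathbf y\|_2^2+\lambda\|\mathrm L\{f\}\|_{\mathcal M}.\tag{1}$$

By the representer theorem of [2], [3], some solution is an L-spline with at most $M-N_0$ knots, whose locations are unknown.

### B. Discretization on Uniform Grids

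Debarre *et al.* [1] confine the knots to a grid of step $h$. In the B-spline basis, the restricted problem becomes a finite $\ell_1$-regularized least-squares problem. Their convergence theorem [1, Th. 3] states that its optimal cost $\mathcal J_h^0$ satisfies

$$\lim_{h\to0}\mathcal J_h^0=\mathcal J^0.\tag{2}$$

This justifies an algorithm that repeatedly halves every cell. It does not say how small $h$ must be, or whether the whole grid needs to be refined.

### C. Our Approach

We answer both questions with the dual certificate of the discrete problem. This function is bounded by one on the grid, and its overshoot between grid points controls the error. An inequality of Landau–Kolmogorov type gives the order of the overshoot. Its location tells us which cells to bisect.

### D. Related Works

Convergence of the discrete solutions, including uniform convergence, is established in [4] for periodic Fourier measurements and in [5] for broad classes of operators and data terms. The support of solutions on thin grids is described in [6].

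Second-order error bounds for smooth kernels are known in semi-infinite programming [7] and in TV minimization [8, Lemma 3.5]. Spline approximations that inflate the regularizer by a constant factor are used in [9]. Saturation at order two under a derivative constraint is familiar from relative widths [10]. We are not aware of an earlier determination of the joint dependence of the error on $h$ and $\lambda$.

The work closest to our second part is that of Flinth, de Gournay, and Weiss [11], who refine dyadic cells according to the certificate. They prove linear convergence in any dimension, but only after a non-explicit number of iterations. They also require a $C^2$ kernel, a unique solution and a non-degenerate certificate. Comparable assumptions underlie the linear rates of exchange and conditional-gradient methods [8], [12], [13]. We work in dimension one and need none of them.

Our analysis uses the fact that a suboptimal iterate must violate a constraint of every optimal basis. This idea drives Clarkson's randomized algorithms [14], which, like the ellipsoid method, already depend logarithmically on the resolution. What is new here are the guarantees for deterministic nested bisection, including bounds that do not involve $M$. Comparing an adaptive mesh with the best one in hindsight is known as instance optimality in finite-element theory [15].

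### E. Outline and Contributions

Section II fixes the setting, which is that of [1]. Our contributions are the following.

- In Section III, we replace (2) by a non-asymptotic bound for $L_p$-bounded operators on grids with at least $N_0$ cells. It is attained up to a constant unless $\lambda$ is large (Theorem 1).
- In Section IV-B, we prove that $k$ steps of local refinement do at least as well as any $k$ single bisections. For $L_p$-bounded operators, this gives geometric convergence for all data (Theorem 2).
- In Section IV-C, we bound the number of unknowns. It is logarithmic in the accuracy for Fourier sampling, and for ideal sampling with $N_0\ge2$. For $N_0\geq3$, it beats the worst-case order of uniform grids over all $L_p$-bounded operators (Theorem 3).
- In Section IV-D, we show for these two sampling models that every rule that bisects infeasible cells longer than $h$ reaches $\mathcal J_h^0$ in a number of steps polylogarithmic in $1/h$ (Theorem 4).

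The paper is theoretical. We count unknowns and discrete problems, not arithmetic operations.

## II. Continuous-Domain Inverse Problem

### A. Definitions

Let $\mathrm L=\mathrm D^{N_0}+a_{N_0-1}\mathrm D^{N_0-1}+\dots+a_0\mathrm I$ have real coefficients and characteristic roots $\alpha_1,\dots,\alpha_{N_0}$, with $N_0\ge1$. Its null space $\mathcal N_{\mathrm L}$ has dimension $N_0$. Its causal Green's function is $\rho=\mathbb 1_{[0,\infty)}g$, where $g\in\mathcal N_{\mathrm L}$ satisfies $g^{(i)}(0)=0$ for $i<N_0-1$ and $g^{(N_0-1)}(0)=1$.

As in [1, Th. 3 and Sec. V-B], we always assume that $\boldsymbol\nu$ is weak\*-continuous, injective on $\mathcal N_{\mathrm L}$ and supported in $I_T=[0,T]$. The part of $\mathrm L\{f\}$ outside $I_T$ can then be dropped or traded for an element of $\mathcal N_{\mathrm L}$. It therefore suffices to consider signals

$$f=u+\int_{I_T}\rho(\cdot-t)\,\mathrm dw(t),\qquad u\in\mathcal N_{\mathrm L},\quad w=\mathrm L\{f\}\in\mathcal M(I_T).\tag{3}$$

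Such a signal is a *spline* if $w$ has finite support, whose points are its *knots*. We use weak\*-continuity only through the continuity of the kernel $\boldsymbol\phi$ and the representation

$$\boldsymbol\nu(f)=\boldsymbol\nu(u)+\int_{I_T}\boldsymbol\phi\,\mathrm dw,\qquad\boldsymbol\phi(t)=\boldsymbol\nu(\rho(\cdot-t)).\tag{4}$$

**Definition 1** ($L_p$-Bounded Operator). *Let $1\le p\le\infty$, with $p<\infty$ if $N_0=1$. The operator $\boldsymbol\nu$ is* $L_p$-bounded with constant $B$ *if $\|\boldsymbol\nu(f)\|_2\le B\|f\|_{L_p(I_T)}$ for all signals $f$. We then set*

$$\gamma=N_0-1+1/p>0,\qquad\beta=\min(1,2/\gamma).\tag{5}$$

The measurement models of [1] are of this kind, with $B=\sqrt M$.

- **Ideal sampling:** $\nu_m(f)=f(x_m)$ with $x_m\in I_T$ and $N_0\geq2$. Here $p=\infty$.
- **Fourier sampling:** $\nu_m(f)=\int_0^Tf(x)\cos(\omega_mx+\theta_m)\,\mathrm dx$, with arbitrary real frequencies and phases. Here $p=1$.

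The letters $c$ and $C$ denote positive constants that depend only on L, $T$ and $p$, and may change from line to line.

### B. Grids and Certificates

A *grid* is a finite set $G\subset I_T$ that contains $0$ and $T$. Its *cells* are the open intervals between consecutive points. We write $\mathcal J_G^0$ for the minimum of $\mathcal J$ over signals with $w$ supported in $G$. For a grid with $n$ cells, this is a problem $\min_{\mathbf c}\|\mathbf{Hc}-\mathbf y\|_2^2+\lambda\|\mathbf{Lc}\|_1$ with at most $n+N_0+1$ unknowns. Our results do not depend on the spline basis in which it is written. For $h=T/n$, the uniform grid is $\Omega_h=\{0,h,\dots,T\}$, and $\mathcal J_h^0=\mathcal J_{\Omega_h}^0$.

The following facts are standard. A proof is given in Appendix A.

**Lemma 1.** *Let $G$ be a grid or $G=I_T$. The minimum $\mathcal J_G^0$ is attained by a spline $s_G$ with at most $M-N_0$ knots. The residual $\mathbf r_G=\mathbf y-\boldsymbol\nu(s_G)$ is the same for all minimizers and is orthogonal to $\boldsymbol\nu(\mathcal N_{\mathrm L})$. The* certificate

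$$\eta_G(t)=\tfrac2\lambda\langle\mathbf r_G,\boldsymbol\phi(t)\rangle\tag{6}$$

*satisfies $|\eta_G|\le1$ on $G$ and equals the sign of the amplitude at each knot of $s_G$. For every signal (3),*

$$\mathcal J(f)=\mathcal J_G^0+\|\boldsymbol\nu(f-s_G)\|_2^2+\lambda\Big(\|w\|_{\mathcal M}-\int\eta_G\,\mathrm dw\Big).\tag{7}$$

Since $\lambda\|w\|_{\mathcal M}\le\mathcal J(f)$, identity (7) gives a comparison principle: for $\tau\ge0$,

$$|\eta_G|\le1+\tau\ \text{ on }\operatorname{supp}\mathrm L\{f\}\quad\Longrightarrow\quad\mathcal J_G^0\le(1+\tau)\mathcal J(f).\tag{8}$$

If $G\subset G'$, applying (7) to $G'$ and $f=s_G$ gives

$$\|\mathbf r_G-\mathbf r_{G'}\|_2^2\le\mathcal J_G^0-\mathcal J_{G'}^0.\tag{9}$$

We also have $\|\mathbf r_G\|_2^2\le\mathcal J_G^0\le\mathcal J(0)=\|\mathbf y\|_2^2$.

## III. Uniform Grids

### A. Convergence of the Cost Function

By (8), it is enough to bound the overshoot of the certificate. The next lemma is proved in Appendix B.

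**Lemma 2.** *Let $\boldsymbol\nu$ be $L_p$-bounded, $\mathbf q\in\mathbb R^M$, $\eta=\langle\mathbf q,\boldsymbol\phi\rangle$, $A=B\|\mathbf q\|_2$ and $h=T/n$.*

1. *We have $\|\eta\|_\infty\le CA$, and $\eta$ is within $CAh^{\min(\gamma,2)}$ of its piecewise-linear interpolant on $\Omega_h$.*
2. *If $n\geq N_0$ and $|\eta|\le1$ on $\Omega_h$, then $\|\eta\|_\infty\le1+C\max(a^\beta,a)$, where $a=Ah^\gamma$.*

The error turns out to be governed by a single quantity. Define

$$\xi=\frac{B\,h^\gamma\sqrt{\mathcal J^0}}{\lambda},\qquad\Psi(\xi)=\max(\xi^\beta,\xi^2).\tag{10}$$

**Theorem 1** (Sharp Rate on Uniform Grids). *Let $h=T/n$ with $n\geq N_0$.*

1. *For every $L_p$-bounded $\boldsymbol\nu$, every $\mathbf y$ and every $\lambda>0$,*
$$0\le\mathcal J_h^0-\mathcal J^0\le C\,\Psi(\xi)\,\mathcal J^0.\tag{11}$$
2. *There is a constant $C_0=C_0(\mathrm L,T,p)$ with the following property. For all $B,\lambda,E>0$ with $B\sqrt E/\lambda\geq C_0$, there are an operator with $M=N_0+1$ that is $L_p$-bounded with constant $B$, and data $\mathbf y$, such that $\mathcal J^0=E$ and $\mathcal J_h^0-\mathcal J^0\geq c\,\Psi(\xi)\,\mathcal J^0$.*

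*Proof.* If $\mathcal J^0=0$, a solution lies in $\mathcal N_{\mathrm L}$ and $\mathcal J_h^0=0$. Otherwise, let $U=\mathcal J_h^0/\mathcal J^0\ge1$. We apply Lemma 2 to $\eta_{\Omega_h}$, for which $a=2Bh^\gamma\|\mathbf r_{\Omega_h}\|_2/\lambda\le2\xi\sqrt U$. Together with (8), this gives

$$U\le1+C\max(a^\beta,a).$$

In particular, $U\le C(1+\xi\sqrt U)$, so that $\sqrt U\le C(1+\xi)$ and $a\le C\max(\xi,\xi^2)$. Substituting this bound in the display proves (11). The second item is proved in Appendix C. □

### B. Discussion

In the range of the second item, the relative error tends to zero uniformly over the class if and only if $\xi\to0$. The operator, the data and $\lambda$ may all vary with $h$. Some restriction on the range is necessary: if $B\sqrt{\mathcal J^0}/\lambda$ is small, Lemma 2 gives $\|\eta_{I_T}\|_\infty<1$, so the solution has no knots and the error is zero.

For $N_0\geq3$ and $\xi\le1$, the worst-case relative error is of order

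$$h^2\big(B\sqrt{\mathcal J^0}/\lambda\big)^{2/\gamma}.$$

Bounding the curvature of the certificate by a multiple of the dual variable, as in [8], gives the exponent $1$ in place of $2/\gamma$.

The constant can be made explicit when $\mathrm L=\mathrm D^{N_0}$, $N_0\geq2$ and $p=1$:

$$\mathcal J_h^0-\mathcal J^0\le\frac\pi{16}\,h^2\Big(\frac{2B\sqrt{\mathcal J^0}}\lambda\Big)^{2/N_0}\mathcal J_h^0.\tag{12}$$

The proof is at the end of Appendix B.

When $M=N_0+1$, all costs can be computed. Let $\mathbf q$ be a unit vector orthogonal to $\boldsymbol\nu(\mathcal N_{\mathrm L})$, and put $\psi=\langle\mathbf q,\boldsymbol\phi\rangle$ and $m_G=\max_G|\psi|$. If $y_0=\langle\mathbf q,\mathbf y\rangle\geq0$, then

$$\mathcal J_G^0=\min_{z}\Big\{(y_0-z)^2+\frac{\lambda|z|}{m_G}\Big\}=\max_{0\le\sigma\le\lambda/(2m_G)}(2\sigma y_0-\sigma^2),\tag{13}$$

with the value $y_0^2$ if $m_G=0$.

**Example 1.** Let $\mathrm L=\mathrm D^3$, with ideal samples at $T/12$, $T/4$, $5T/12$ and $7T/12$. Then $\psi$ is a multiple of a quadratic B-spline with its peak at $T/3$. For $h=2^{-j}T$, this point is at distance $h/3$ from $\Omega_h$, so $m_{\Omega_h}\le(1-ch^2)m_{I_T}$. If $y_0>\lambda/(2m_{I_T})$, then (13) shows that $\mathcal J_h^0-\mathcal J^0$ is at least a fixed multiple of $h^2$. Uniform halving thus needs on the order of $\epsilon^{-1/2}$ unknowns to reach a relative error $\epsilon$, even with four samples.

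## IV. Refining the Grid Locally

### A. Multiresolution Strategy

Fix a tolerance $\tau\geq0$. A cell of $G$ is *flagged* if $|\eta_G|>1+\tau$ somewhere in it. It is *violated* if $|\eta_G|>1$ somewhere in it.

> **Algorithm 1: Local refinement**
>
> Set $G_0=\{0,T\}$. For $k=0,1,\dots$:
> 1. Solve the discrete problem on $G_k$ and form $\eta_{G_k}$.
> 2. Obtain $G_{k+1}$ from $G_k$ by adding the midpoint of every flagged cell.

For $\tau=0$, this is the ideal selection rule of [11], except that all selected cells are bisected, not only the largest ones.

### B. Convergence of the Cost Function

Let $\mathcal D_k$ be the family of grids obtained from $\{0,T\}$ by at most $k$ successive bisections of single cells. Let $e(h)$ be the largest Euclidean error of the piecewise-linear interpolation of $\boldsymbol\phi$ on $\Omega_h$. By continuity, $e(h)\to0$ as $h\to0$.

**Theorem 2** (Convergence Under Local Refinement). *For all $\mathbf y$, $\lambda>0$, $\tau\geq0$ and $k\geq0$,*

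$$\mathcal J^0\le\mathcal J_{G_k}^0\le(1+\tau)\min_{G\in\mathcal D_k}\mathcal J_G^0.\tag{14}$$

*Moreover, let $h=2^{-j}T$.*

1. *If $k\geq(M-N_0)j$, then $\mathcal J_{G_k}^0\le(1+\tau)\mathcal J_h^0$.*
2. *If $s$ is any spline with at most $K$ knots and $k\geq Kj$, then*
$$\mathcal J_{G_k}^0\le(1+\tau)\Big(1+\frac{2\|\mathbf y\|_2\,e(h)}\lambda\Big)\mathcal J(s).\tag{15}$$

*In particular, $\mathcal J_{G_k}^0\to\mathcal J^0$ when $\tau=0$. If, in addition, $\boldsymbol\nu$ is $L_p$-bounded and some solution of (1) has at most $K\geq1$ knots, then for all $k\ge0$,*

$$\mathcal J_{G_k}^0-\mathcal J^0\le C\,\frac{B\|\mathbf y\|_2}\lambda\,2^{-\min(\gamma,2)\,k/K}\,\mathcal J^0.\tag{16}$$

*Proof.* Fix $G\in\mathcal D_k$. If an open dyadic interval $I$ contains a point of $G$, then the midpoint of $I$ belongs to $G$. Indeed, that point is the midpoint of a bisected dyadic interval $I'\subset I$, and all dyadic ancestors of $I'$ were bisected before it.

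Suppose that $\mathcal J_{G_k}^0>(1+\tau)\mathcal J_G^0$. Since the grids are nested, the same inequality holds for each $G_i$ with $i\le k$. By (8) with $f=s_G$, there is a point $t\in G$ with $|\eta_{G_i}(t)|>1+\tau$. This point is not in $G_i$, so it lies in a flagged cell. The midpoint of that cell belongs to $G\setminus G_i$ and is added to $G_{i+1}$. The steps $i=0,\dots,k$ thus produce $k+1$ distinct interior points of $G$, which has at most $k$. This contradiction proves (14).

The spline $s_{\Omega_h}$ has at most $M-N_0$ knots, and each point of $\Omega_h$ is reached by at most $j$ bisections. This gives the first item.

For the second, bisect the cell containing each knot of $s$ until the knot is a grid point or the cell has length $h$. The resulting grid $G$ belongs to $\mathcal D_{Kj}$. At each knot of $s$, linear interpolation gives $|\eta_G|\le1+2\|\mathbf y\|_2e(h)/\lambda$. Now (8) and (14) yield (15).

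Finally, take $s$ optimal and $j=\lfloor k/K\rfloor$. Convergence follows from $e(h)\to0$. Bound (16) follows from $e(h)\le CBh^{\min(\gamma,2)}$, which is Lemma 2 applied to all unit vectors $\mathbf q$. □

The certificate also provides a rigorous stopping test. By (8), the condition $\|\eta_{G_k}\|_\infty\le1+\epsilon$ guarantees a relative error of at most $\epsilon$. By (9),

$$\|\eta_{G_k}\|_\infty\le1+\tfrac2\lambda\max_t\|\boldsymbol\phi(t)\|_2\,(\mathcal J_{G_k}^0-\mathcal J^0)^{1/2}.$$

Under the assumptions of (16), the test is therefore met after $O(K\log(1/\epsilon))$ steps.

### C. Size of the Discrete Problems

Theorem 2 is useful when few cells are flagged. For the measurement models of [1], their number is bounded independently of the grid and the data.

**Proposition 1.** *For all $\mathbf y$ and $\lambda$, every grid has at most $Z$ violated cells, where*

- *$Z=M-N_0$ for ideal sampling with $\mathrm L=\mathrm D^{N_0}$ and $N_0\geq2$;*
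- *$Z=3N_0M+\lfloor2T\Delta\rfloor$ for ideal sampling with any $\mathrm L$ of order $N_0\geq2$, where $\Delta=\max_n|\alpha_n|$;*
- *$Z=3(2M+N_0)+\lfloor2T\Delta\rfloor$ for Fourier sampling, where $\Delta=\max_{n,m}\{|\alpha_n|,|\omega_m|\}$.*

For a general $L_p$-bounded operator, a positive tolerance plays the same role. Set $\Lambda=1+B\|\mathbf y\|_2/\lambda$.

**Proposition 2.** *Let $\boldsymbol\nu$ be $L_p$-bounded, $N_0\geq3$, $\tau>0$ and $k\geq1$. Then $G_k$ has at most $C\big(k+k^{1-2/N_0}(\Lambda/\tau)^{1/N_0}\big)$ cells.*

To remove the dependence on the number of knots, we use nearly optimal splines in (15).

**Lemma 3.** *Let $\boldsymbol\nu$ be $L_p$-bounded. For each integer $n\geq1$, some spline $s$ with at most $2(N_0+2)n$ knots satisfies $\mathcal J(s)\le(1+C\Lambda^2n^{-2N_0})\mathcal J^0$.*

These three results are proved in Appendices D to F.

**Theorem 3** (Number of Unknowns). *Let $\boldsymbol\nu$ be $L_p$-bounded, and let some solution of (1) have at most $K\geq1$ knots. For $0<\epsilon\le1$, put $\ell=\log_2(2\Lambda/\epsilon)$ and run Algorithm 1 with $\tau=\epsilon/7$. It reaches a cost of at most $(1+\epsilon)\mathcal J^0$ within $CK\ell$ steps. Up to the first such step, the number $N$ of unknowns satisfies*

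1. *$N\le N_0+2+CZK\ell$ in each case of Proposition 1;*
2. *$N\le CK(\Lambda/\epsilon)^{1/N_0}\ell$ if $N_0\geq3$;*
3. *$N\le C\Lambda^{2/N_0}\epsilon^{-(3N_0-2)/(2N_0^2)}\ell$ if $N_0\geq3$, whatever $M$ and $K$ are.*

*Proof.* By Lemma 2, there is $j\le C\ell$ such that $2\|\mathbf y\|_2e(2^{-j}T)/\lambda\le\epsilon/7$. Since $(1+\epsilon/7)^3\le1+\epsilon$, we may use in (15) any spline with $\mathcal J(s)\le(1+\epsilon/7)\mathcal J^0$. We take either a solution or the spline of Lemma 3. The required accuracy is then reached at a step

$$k\le C\ell\,\min\big\{K,\ (\Lambda^2/\epsilon)^{1/(2N_0)}\big\}.$$

In the cases of Proposition 1, $G_k$ has at most $1+Zk$ cells, which proves the first item. The other two follow by inserting the two bounds on $k$ in Proposition 2. □

The exponent of $1/\epsilon$ in the third item is $7/18$ for $N_0=3$ and $5/16$ for $N_0=4$. For every $N_0\geq3$, it is smaller than the exponent $1/2$ that Theorem 1 shows to be unavoidable on uniform grids. We do not claim that the bounds of Theorem 3 are optimal.

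### D. Other Refinement Rules

The proof of Theorem 2 needs every flagged cell to be bisected. If only some are, a rule may keep refining cells that contain no knot of the solution. The next result, proved in Appendix G, limits how long this can last.

**Theorem 4** (Arbitrary Bisection Rules). *Assume that every grid has at most $Z$ violated cells, and let $h=2^{-j}T$ with $j\geq1$. Starting from $\{0,T\}$, bisect at each step an arbitrary nonempty set of violated cells longer than $h$, until there are none. This process ends after fewer than*

$$\big((M-N_0+1)j+1\big)^Z$$

*steps, and its final cost is exactly $\mathcal J_h^0$.*

This applies to the largest-cells-first rule of [11] with ideal selection, which leaves cells of length at most $h$ untouched while a longer violated cell remains. In the cases of Proposition 1 with $Z\ge1$, Theorems 1 and 4 show that its error after $k$ steps is $O(\exp(-bk^{1/Z}))$ for some $b>0$, again without uniqueness or non-degeneracy.

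## V. Conclusion

For $L_p$-bounded measurements, we have turned the convergence theorem of [1] into an error bound that is sharp in the worst case, and whose order in $h$ is at most two. Bisecting only the cells indicated by the certificate removes this limitation for $N_0\geq3$. For Fourier sampling, and for ideal sampling with $N_0\geq2$, it needs only logarithmically many unknowns, for all data. We leave open whether the factor $ZK$ and the exponents in Theorems 3 and 4 can be reduced.

## Appendix

### A. Proof of Lemma 1

Let $\Pi$ be the orthogonal projector onto $\boldsymbol\nu(\mathcal N_{\mathrm L})^\perp$, which has dimension $M-N_0$. Minimizing over $u$ leaves the cost $\|\Pi\mathbf y-\mathbf z\|_2^2+\lambda\|w\|_{\mathcal M}$, where $\mathbf z=\int\Pi\boldsymbol\phi\,\mathrm dw$.

As $w$ ranges over the unit ball of $\mathcal M(G)$, $\mathbf z$ ranges over the compact convex hull $\mathcal C$ of $\pm\Pi\boldsymbol\phi(G)$. The least norm of a measure that produces $\mathbf z$ is thus the gauge of $\mathcal C$, which is a norm on its span. Hence a minimizing $\mathbf z$ exists. If it is nonzero, it is a multiple of a relative boundary point of $\mathcal C$. That point lies in a face of dimension less than $M-N_0$, so Carathéodory's theorem gives a minimizer with at most $M-N_0$ knots.

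Perturbing $s_G$ by elements of $\mathcal N_{\mathrm L}$ gives $\mathbf r_G\perp\boldsymbol\nu(\mathcal N_{\mathrm L})$. Perturbing it by small multiples of $\pm\rho(\cdot-t)$, $t\in G$, gives $|\eta_G(t)|\le1$. Rescaling $w_G=\mathrm L\{s_G\}$ gives $\int\eta_G\,\mathrm dw_G=\|w_G\|_{\mathcal M}$, which implies the sign condition. Therefore,

$$2\langle\mathbf r_G,\boldsymbol\nu(f-s_G)\rangle=\lambda\int\eta_G\,\mathrm dw-\lambda\|w_G\|_{\mathcal M}.$$

Expanding $\|\mathbf r_G-\boldsymbol\nu(f-s_G)\|_2^2$ now gives (7). Applying (7) to another minimizer shows that the residual is unique. □

### B. Proof of Lemma 2 and of (12)

Let $p'$ be the conjugate exponent. By the Hahn–Banach and Riesz theorems, $\langle\mathbf q,\boldsymbol\nu(f)\rangle=\int_{I_T}f\,\mathrm d\mu$. If $p<\infty$, then $\mu$ has a density of $L_{p'}$ norm at most $A$. If $p=\infty$, the signals are continuous and $\mu$ is a measure of norm at most $A$. The initial conditions of $g$ give

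$$\eta^{(i)}(t)=(-1)^i\int_{(t,T]}g^{(i)}(x-t)\,\mathrm d\mu(x),\qquad0\le i<N_0,$$

almost everywhere. These derivatives are thus bounded by $CA$. The distribution $\eta^{(N_0)}$ equals $(-1)^{N_0}\mu$ plus a function bounded by $CA$. Its total-variation measure $v$ therefore satisfies $v(I)\le CA|I|^{1/p}$ on each open interval $I\subset I_T$. By Taylor's formula, some polynomial $P$ of degree less than $N_0$ satisfies

$$\|(\eta-P)^{(i)}\|_{L_\infty(I)}\le|I|^{N_0-1-i}v(I)\le CA|I|^{\gamma-i},\qquad0\le i<N_0.\tag{17}$$

*Case $N_0\le2$.* Here $\gamma\le2$, $\beta=1$ and $P$ is affine. Applying (17) on a cell bounds the interpolation error by $CAh^\gamma$. This proves both items.

*Case $N_0\geq3$.* Here $\gamma\geq2$ and the interpolation error is at most $h^2\|\eta''\|_\infty/8\le CAh^2$, which proves the first item.

For the second, every point lies in an interval spanned by $N_0$ consecutive grid points. On this interval, (17) gives $|P|\le1+Ca$ at those points. Lagrange interpolation and (17) then give $\|\eta\|_\infty\le C(1+a)$. This suffices if $a\geq1$.

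If $a<1$, then $\|\eta\|_\infty\le C$. On any interval of length $H\le T$, Markov's inequality for $P$ and (17) yield

$$|\eta''|\le C(H^{-2}+AH^{\gamma-2}).$$

We may assume that $\|\eta\|_\infty>1$, which forces $A\geq c_0$ for a constant $c_0>0$. Choosing $H=T(c_0/A)^{1/\gamma}$ gives $\|\eta''\|_\infty\le CA^{2/\gamma}$. Linear interpolation then gives $\|\eta\|_\infty\le1+Ca^{2/\gamma}$. □

To prove (12), let $\eta=\eta_{\Omega_h}$ and $m=\|\eta\|_\infty$. By (8), we may assume that $m>1$, and then $\mathcal J_h^0\le m\mathcal J^0$. Since $\mu$ annihilates $\mathcal N_{\mathrm L}$, the function $t\mapsto\int\rho(x-t)\,\mathrm d\mu(x)$ extends $\eta$ by zero to $\mathbb R$. Its derivative of order $N_0$ is bounded by $A\le2B\sqrt{m\mathcal J^0}/\lambda$.

Kolmogorov's inequality [16] states that $\|\eta''\|_\infty\le\frac\pi2\|\eta\|_\infty^{1-2/N_0}\|\eta^{(N_0)}\|_\infty^{2/N_0}$ on $\mathbb R$. Hence

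$$m-1\le\frac{h^2}8\|\eta''\|_\infty\le\frac\pi{16}\,m\,(2\xi)^{2/N_0}.$$

Since $1-\mathcal J^0/\mathcal J_h^0\le1-1/m$, this proves (12). □

### C. Proof of the Second Item of Theorem 1

Replacing $(\boldsymbol\nu,\mathbf y,\lambda)$ by $(\boldsymbol\nu/B,\mathbf y/B,\lambda/B^2)$ preserves $\xi$ and the relative error, so we take $B=1$.

*The operator.* Let $\psi\geq0$ be smooth and supported in $I_T$, with $\|\mathrm L^*\psi\|_{L_{p'}}\le1/2$, where $\mathrm L^*$ is the adjoint of L. The first measurement is $\int f\,\mathrm L^*\psi=\int\psi\,\mathrm dw$. The other $N_0$ measurements are the inner products on $I_T$ with a basis of $\mathcal N_{\mathrm L}$, scaled so that their joint norm on $L_p$ is at most $1/2$. This operator satisfies all our assumptions, and (13) applies with $\mathbf y=(y_0,0,\dots,0)$.

*The data.* Put $m=\max\psi$ and $\sigma_0=\lambda/(2m)$. We shall arrange that $m\geq\lambda/\sqrt E$, that is, $\sigma_0^2\le E/4$. With $y_0=(E+\sigma_0^2)/(2\sigma_0)>\sigma_0$, formula (13) gives $\mathcal J^0=E$.

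*The function $\psi$.* Choose a smooth $\chi\geq0$ supported in $[-\frac12,\frac12]$, with $\chi(0)=1$ and $\chi(t)\le1-t^2$ on this interval. Let $t_0\in[T/4,3T/4]$ be the midpoint of a cell, and put $\chi_H(t)=H^\gamma\chi((t-t_0)/H)$. Since $\gamma=N_0-1/p'$, there is a constant $\kappa>0$ such that $\kappa\|\mathrm L^*\chi_H\|_{L_{p'}}\le1/4$ for all $H\le T$.

Define $H$ by $\kappa H^\gamma=\lambda/\sqrt E$. Then $\kappa\xi=(h/H)^\gamma$, and $H\le T/2$ if $C_0$ is large enough.

If $h\le H$, take $\psi=\kappa(\chi_H+\chi_h)$. Then

$$m=\kappa(H^\gamma+h^\gamma),\qquad m_{\Omega_h}\le\kappa H^\gamma\Big(1-\frac{h^2}{4H^2}\Big).$$

It follows that $m\geq(1+\delta)m_{\Omega_h}$ with $\delta=\frac14(h/H)^{\min(\gamma,2)}=\frac14(\kappa\xi)^\beta\le\frac14$. Choosing $\sigma=(1+\delta)\sigma_0$ in (13) gives

$$\mathcal J_h^0-E\geq\delta\big(E-(1+\delta)\sigma_0^2\big)\geq\delta E/2.$$

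This is at least $c\Psi(\xi)E$, because $\xi\le1/\kappa$.

If $h>H$, take $\psi=\kappa\chi_h$, which vanishes on $\Omega_h$. Then $m=\kappa h^\gamma$ and

$$\mathcal J_h^0-E=y_0^2-E=\frac{(E-\sigma_0^2)^2}{4\sigma_0^2}\geq\frac9{16}(\kappa\xi)^2E.$$

This is at least $c\Psi(\xi)E$, because $\xi>1/\kappa$. □

### D. Proof of Proposition 1

Write $\eta=\eta_G$. Since $|\eta|\le1$ at both ends of a violated cell, $\eta'$ takes both signs in that cell. For ideal sampling, $\eta(t)=\sum_mq_m\rho(x_m-t)$ with $\mathbf q\perp\boldsymbol\nu(\mathcal N_{\mathrm L})$. This function vanishes outside the convex hull of the samples.

In the first case, we may assume that $\eta\neq0$. The step function $\eta^{(N_0-1)}$ has at most $M-1$ nonzero pieces, and hence at most $M-2$ sign changes. Differentiating a nonzero, compactly supported Lipschitz function increases its number of sign changes by at least one. Thus $\eta'$ has at most $(M-2)-(N_0-2)=M-N_0$ sign changes.

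For the other cases, we use Tijdeman's theorem [17]. It states that a nonzero function $\sum_iP_i(z)\mathrm e^{\zeta_iz}$ with $\sum_i(1+\deg P_i)\le n$ and $|\zeta_i|\le\Delta$ has at most $3(n-1)+4R\Delta$ zeros in any disc of radius $R$.

In the second case, at most $M$ cells contain a sample. Every other violated cell lies between two consecutive samples. On such a gap, of length $b$, we have $\mathrm L^*\eta'=0$, so the gap contains at most $3(N_0-1)+2b\Delta$ violated cells. Summing over the gaps gives the bound.

In the third case, $\mathrm L^*\eta$ is a combination of $M$ cosines on $(0,T)$. Hence $\eta'$ is of the above form, with $n=2M+N_0$ and exponents among the $-\alpha_n$ and $\pm\mathrm j\omega_m$. We conclude by taking $R=T/2$. □

### E. Proof of Proposition 2

Fix $\delta>0$ and put $d=N_0-2\geq1$. There are fewer than $2T/\delta$ dyadic intervals longer than $\delta$, and each is bisected at most once. It remains to count the flagged cells of length at most $\delta$ at one step.

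Let $\eta$ be the current certificate, and let $v$ be as in Appendix B. Here $A\le2\Lambda$, so $v((0,T))\le C\Lambda$. List the short flagged cells from left to right and form consecutive groups of $N_0-1$ cells, discarding at most $N_0-2$. Let $I$ be the smallest open interval that contains a given group. These intervals are disjoint.

Each flagged cell contains a zero of $\eta'$. By Rolle's theorem, $\eta^{(i)}$ has at least $N_0-i$ zeros in $I$ for $1\le i\le N_0-2$. In particular, the Lipschitz function $\eta^{(N_0-2)}$ has two zeros. Its derivative has mean zero between them, and is therefore bounded on $I$ by its variation $v(I)$. Integrating from the zeros of the intermediate derivatives gives

$$\|\eta''\|_{L_\infty(I)}\le|I|^{d-1}v(I).$$

On the other hand, linear interpolation on a short flagged cell gives $\tau<\delta^2\|\eta''\|_{L_\infty(I)}/8$. Hence

$$(8\tau/\delta^2)^{1/d}\le|I|^{1-1/d}\,v(I)^{1/d}.$$

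We sum over the groups and apply Hölder's inequality. This shows that there are at most $C(\Lambda\delta^2/\tau)^{1/d}$ groups. The number of cells of $G_k$ is thus at most

$$1+2T/\delta+Ck\big(1+(\Lambda\delta^2/\tau)^{1/d}\big).$$

Choosing $T/\delta=k^{1-2/N_0}(\Lambda/\tau)^{1/N_0}$ completes the proof. □

### F. Proof of Lemma 3

We balance length against mass, as is customary in free-knot approximation [18]. Let $s^*=s_{I_T}$, $w=\mathrm L\{s^*\}=\sum_ib_i\delta_{t_i}$ and $R=\|w\|_{\mathcal M}\le\mathcal J^0/\lambda$. Adding the $n-1$ quantiles of $|w|$ to $\Omega_{T/n}$ gives a grid with at most $2n$ points. Each of its cells has length at most $T/n$ and $|w|$-mass at most $R/n$.

We keep the null-space component of $s^*$ and the knots that lie on this grid. In each cell, we apply Carathéodory's theorem in $\mathcal N_{\mathrm L}$ to the vectors $\operatorname{sign}(b_i)g(\cdot-t_i)$ with weights $|b_i|$. This gives amplitudes $b_i'$, at most $N_0+1$ of which are nonzero, such that within the cell

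$$b_i'b_i\geq0,\qquad\sum|b_i'|=\sum|b_i|,\qquad\sum(b_i'-b_i)g(\cdot-t_i)=0.$$

The resulting change $\sum(b_i'-b_i)\rho(\cdot-t_i)$ vanishes outside the cell. Inside it, the change is at most $CRn^{-N_0}$, since $|g(x)|\le Cx^{N_0-1}$ on $I_T$.

The new spline $s$ has at most $2(N_0+2)n$ knots. They are knots of $s^*$ with unchanged signs, so the last term of (7) vanishes for $G=I_T$ and $f=s$. Using $\mathcal J^0\le\|\mathbf y\|_2^2$, we obtain

$$\mathcal J(s)-\mathcal J^0=\|\boldsymbol\nu(s-s^*)\|_2^2\le CB^2R^2n^{-2N_0}\le C\Lambda^2n^{-2N_0}\mathcal J^0.\qquad\square$$

### G. Proof of Theorem 4

Let step $k$ lead from the grid $G_k$ to $G_{k+1}$. A *run of type $z$* is a set of consecutive steps together with a collection $\mathcal P$ of cells, subject to two conditions.

- The cells of $\mathcal P$ are present at the start of the run and are not bisected during it.
- At each step of the run, at most $z$ violated cells lie outside $\mathcal P$.

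Let $F(z)$ be the largest number of steps in such a run. Clearly $F(0)=0$, and the whole process is a run of type $Z$ with $\mathcal P=\emptyset$. With $Q=(M-N_0+1)j$, we claim that

$$F(z)\le Q\big(1+F(z-1)\big),\qquad z\geq1.\tag{18}$$

Consider a nonempty run of type $z$ with last step $b$. Choose a point $x$ with $|\eta_{G_b}(x)|>1$ in a cell that is bisected at step $b$. Let $W$ consist of $x$ and the knots of $s_{G_b}$. Then $|W|\le M-N_0+1$, and no point of $W$ lies in a cell of $\mathcal P$.

At every step $k$ of the run, $|\eta_{G_k}|>1$ at some point of $W$. If $\mathcal J_{G_k}^0>\mathcal J_{G_b}^0$, this holds at a knot of $s_{G_b}$, by (8). Otherwise, (9) gives $\eta_{G_k}=\eta_{G_b}$, and it holds at $x$.

Call a step *special* if it bisects a cell that contains a point of $W$. Each point accounts for at most $j$ special steps, so there are at most $Q$. Step $b$ is special, so the remaining steps form at most $Q$ consecutive stretches.

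During one stretch, the cells that contain points of $W$ are not bisected, and we add them to $\mathcal P$. At every step of the stretch, one of these added cells is violated. The stretch is therefore a run of type $z-1$, which proves (18). By induction, $F(Z)\le(Q+1)^Z-1$.

The final grid $G$ is contained in $\Omega_h$. Every point of $\Omega_h\setminus G$ lies in a cell longer than $h$, and no such cell is violated. Hence $|\eta_G|\le1$ on $\Omega_h$, and (8) gives $\mathcal J_G^0\le\mathcal J_h^0$. The reverse inequality follows from $G\subset\Omega_h$. □
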